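# Beyond the Sphere: The Least Simplex Defect of Arbitrary Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

When $C$ class prototypes lie in dimension $d<C-1$, they cannot be equidistant. In their study of distance-ratio open-set recognition, Sharma and Mourya measure the resulting loss for each class by a simplex-defect parameter, and they build their geometry on balanced equal-norm codes. We ask whether this restriction has a price: can prototypes of unequal length achieve a smaller worst-class defect?

The answer depends on the dimension. For $d\ge5$, equal-norm codes attain the least possible defect up to $O(C^{-d/(d-1)})$, and unequal norms incur a quadratic penalty. For $d=2,3$ and large $C$, unequal norms beat every balanced equal-norm code by a fixed margin. The quadratic penalty holds if and only if $d\ge5$. Whether equal norms remain asymptotically optimal in the degenerate case $d=4$ is left open.

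Our tool is a linear programming bound for the worst class of an arbitrary Euclidean configuration. It also shows that the least defect exceeds $1$ by a quantity of order $1/d-1/(C-1)$ whenever $3\le d<C-1$, and it identifies exact minimizers, including cross-polytopes and the $E_8$ and Leech codes.

## 1 Introduction

Open-set recognition asks a classifier to label inputs from known classes and to reject all others. Prototype methods do this by comparing an embedding $z\in\mathbb R^d$ with class prototypes $s_1,\dots,s_C$. Neural collapse [1] suggests placing the prototypes at the vertices of a regular simplex, which is possible only if $d\ge C-1$.

**Ratio scores and the simplex defect.** Sharma and Mourya [2] study two scores below this barrier. The score $U(z)$ is the distance to the nearest prototype divided by the mean distance to the others, and $U_2(z)$ is the same ratio for squared distances. For balanced equal-norm codes, they show that the sublevel sets of $U_2$ are unions of balls. Near $s_j$, passing from $\sqrt{U_2}$ to $U$ costs the factor
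$$
\lambda_j=\frac{\text{root-mean-square distance from }s_j\text{ to its rivals}}{\text{mean distance from }s_j\text{ to its rivals}} .
$$
Their dichotomy theorem gives $\max_j\lambda_j>1$ whenever $d<C-1$.

**The open questions.** The parameter $\lambda_j$ makes sense for any distinct prototypes, and the learned prototypes in [2] do not have equal norms. *How small can $\max_j\lambda_j$ be? Does minimizing it force the prototypes onto a sphere, or can leaving the sphere help every class at once?*

This is a minimax problem in which each class has its own normalization. It does not reduce to minimizing a pair energy. In dimension three, we will see that the pooled problem and the worst-class problem have opposite answers.

**Our contributions.**

1. **A worst-class bound without a sphere constraint (Section 4).** We transfer spherical linear programming certificates to arbitrary prototypes, with an explicit penalty for unequal norms (Theorem 3).
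2. **A dimension threshold (Section 5).** Equal norms are stably optimal in the many-class limit exactly when $d\ge5$, and strictly suboptimal when $d\le3$ (Theorem 4).
3. **A quantitative dichotomy and exact minimizers (Section 6).** We determine the order of the least defect for all $3\le d<C-1$ (Theorem 5), and its exact value for a list of sharp codes (Theorem 6).
4. **Practical corollaries (Section 7).** We bound the unavoidable distortion between the two scores and the dimension needed for a target defect.

**Paper structure.** Section 2 discusses earlier work and Section 3 fixes the assumptions. Sections 4–7 contain the results, and Section 8 concludes. Longer verifications are in Appendices A–C.

## 2 Related Work

**Sums of distances on the sphere.** Linear programming bounds for energy go back to Yudin [3], following Delsarte's method for codes. Cohn and Kumar [4], extending work of Kolushov, Yudin and Andreev, proved that sharp codes maximize the sum of distances among spherical configurations. Barg, Boyvalenkov and Stoyanova [5] give explicit bounds for small spherical sets. We use the Hermite-interpolation certificates of this literature, but need them to be positive in a stronger sense.

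For large spherical sets, the order of the error in the maximal sum of distances is due to Stolarsky [6] and Beck [7]. Our series truncation follows the proof of Beck's bound by Bilyk and Brauchart [8].

**Pooled problems in Euclidean space.** Pooling all pairs before taking the ratio gives Kruskal's stress for equal dissimilarities, studied by de Leeuw and Stoop [9]. The closest result to ours is that of Buja, Logan, Reeds and Shepp [10]. They maximize $\mathbb E\|X-Y\|$ over i.i.d. vectors with $\mathbb E\|X\|^2\le1$, and show that the uniform measure on a sphere is optimal exactly when $d\ge3$. Chafaï et al. [11] study when more general equilibrium measures are supported on spheres. These results concern averages, and Theorem 4 shows that the conclusion of [10] fails for the worst class at $d=3$.

**Stereographic lifting.** Moving a distance kernel from $\mathbb R^d$ to $S^d$ is a standard device; see Lieb [12]. It suits our problem because its conformal factor is the root-mean-square distance in the numerator of $\lambda_j$, up to a constant.

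## 3 Preliminaries

**Notation.** We write $\operatorname{av}[g]=\frac1C\sum_jg_j$ for an average over classes. Let $u$ be the first coordinate of a uniform point on $S^{d-1}$, and let $\mathbb E$ denote expectation in $u$. Odd moments of $u$ vanish, and each even moment is nonincreasing in $d$. Put
$$
f(t)=\sqrt{2-2t}=\sqrt2-\sum_{k\ge1}c_k^*t^k,\qquad a_d=\mathbb Ef(u),\qquad N_C=\sqrt{\frac{2(C-1)}C}.
$$
All $c_k^*$ are positive, so $a_d$ increases with $d$. In particular,
$$
a_2=\tfrac4\pi,\qquad a_3=\tfrac43,\qquad a_4=\tfrac{64}{15\pi},\qquad a_5=\tfrac{48}{35}.
$$

**Assumption A1 (Distinct prototypes).** The set $S=\{s_1,\dots,s_C\}\subset\mathbb R^d$ consists of distinct points, with $C,d\ge2$. Following [2], define
$$
A_j=\frac1{C-1}\sum_{k\ne j}\|s_j-s_k\|,\qquad B_j=\frac1{C-1}\sum_{k\ne j}\|s_j-s_k\|^2,\qquad\lambda_j=\frac{\sqrt{B_j}}{A_j}.
$$
The *worst-class defect* is $\lambda(S)=\max_j\lambda_j$.

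**Assumption A1′ (Balanced equal-norm code).** In addition to A1, the prototypes have a common norm and sum to zero.

Let $\Lambda(C,d)$ and $\Lambda_{\rm bal}(C,d)$ be the infima of $\lambda(S)$ under A1 and A1′, respectively.

**Normalization.** The defect is invariant under similarities, so we always take $\sum_js_j=0$ and $\operatorname{av}[\|s\|^2]=1$. Set
$$
w_j=\sqrt{\frac{1+\|s_j\|^2}2},\qquad\alpha_j=\frac1C\sum_k\|s_j-s_k\|.
$$
Then $w_j\ge1/\sqrt2$, $\operatorname{av}[w^2]=1$ and $\frac1C\sum_k\|s_j-s_k\|^2=2w_j^2$. Hence
$$
\frac{N_C}{\lambda(S)}=\min_j\frac{\alpha_j}{w_j}.\tag{1}
$$
The *radial spread*
$$
\xi(S)=1-\operatorname{av}[w]=\tfrac12\operatorname{av}[(w-1)^2]\tag{2}
$$
vanishes exactly when the normalized configuration satisfies A1′.

**Assumption A2 (Certificate).** The function $p(t)=c_0-\sum_{k\ge1}c_kt^k$ has summable coefficients $c_k\ge0$ and satisfies $p\ge f$ on $[-1,1]$. Define
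$$
p_0=\mathbb Ep(u)\ge a_d,\qquad\beta=\frac{p(1)}C\ge0,\qquad\kappa=p_0-\beta,\qquad\gamma=\frac1{2p_0}\sum_{k\ge1}kc_k\,\mathbb Eu^k .
$$
For $|h|\le1$, define also
$$
\psi(h)=\frac{\mathbb E\,p\big(\sqrt{1-h^2}\,u\big)}{p_0}-1=\frac1{p_0}\sum_{k\ge1}c_k\,\mathbb E[u^k]\big(1-(1-h^2)^{k/2}\big).\tag{3}
$$
Only even $k$ contribute, so Bernoulli's inequality gives $0\le\psi(h)\le\gamma h^2$.

**Assumption A3 (Radial control).** At least one of the following holds:

- (a) $d\ge3$ and $\gamma\le1/32$;
- (b) $d\ge5$ and $c_k\le c_k^*$ for all $k\ge1$.

Assumptions A2 and A3 concern only the auxiliary function $p$. We verify them in every application.

## 4 A Worst-Class Bound for Arbitrary Prototypes

We lift the prototypes to $S^d\subset\mathbb R^{d+1}$ by stereographic projection:
$$
\hat s_j=(s_j/w_j^2,\;h_j),\qquad h_j=1-w_j^{-2}.
$$
The unit sphere of $\mathbb R^d$ becomes the equator, and
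$$
\|s_j-s_k\|=w_jw_k\,f(\langle\hat s_j,\hat s_k\rangle).\tag{4}
$$
For signed measures on $S^d$, write $I(m,m')=\iint p(\langle x,y\rangle)\,dm(x)\,dm'(y)$.

**Lemma 1 (Lifted estimates).** *Assume A1 and A2. Given weights $v_j\ge0$, let $m=\frac1C\sum_jv_jw_j\delta_{\hat s_j}$. Then:*

*(i)* $\displaystyle\frac1{C^2}\sum_{j,k}v_jv_k\|s_j-s_k\|\le I(m,m)-\beta\operatorname{av}[v^2w^2]$;

*(ii)* $I(m,m)\le p_0\big(\operatorname{av}[vw(1+\psi(h))]\big)^2$;

*(iii)* $I(m,m)\le p_0\big(1+\frac\gamma{d+1}\big)\big(\operatorname{av}[vw]\big)^2$.

*Proof.* For (i), apply (4) and $f\le p$ to the terms with $j\ne k$. The diagonal terms of $I(m,m)$ sum to $\beta\operatorname{av}[v^2w^2]$.

Each kernel $\langle x,y\rangle^k$ is positive semidefinite, so $I$ is nonpositive on measures of total mass zero. Consequently, for a probability measure $\tau$ with $I(\tau,\tau)>0$,
$$
I(m,m)\,I(\tau,\tau)\le I(m,\tau)^2.\tag{5}
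$$
Otherwise the $I$-Gram matrix of $m$ and $\tau$ would be positive definite, although a nontrivial combination of them has mass zero.

Let $\sigma$ be the uniform probability measure on the equator. Then $I(\sigma,\sigma)=p_0$, and $I(\delta_x,\sigma)=p_0(1+\psi(h))$ for a point $x$ at height $h$. Taking $\tau=\sigma$ in (5) proves (ii).

Now let $\tau$ be uniform on $S^d$. The value $\bar p=I(\delta_x,\tau)$ does not depend on $x$. Since $\int h^2\,d\tau=1/(d+1)$,
$$
\bar p=I(\tau,\tau)=I(\sigma,\tau)\le p_0\Big(1+\frac\gamma{d+1}\Big).
$$
Inequality (5) gives $I(m,m)\le\bar p\,(\operatorname{av}[vw])^2$, which proves (iii). ∎

A class near the centroid can have a much smaller defect than the others, so averaging with equal weights loses too much. We give such classes slightly less weight.

**Lemma 2 (Damping of central classes).** *Assume A2 and A3. Then $\gamma/(d+1)\le1/128$. Moreover, if $w\ge1/\sqrt2$, $h=1-w^{-2}$ and $v=\min\{1,w+\frac15\}$, then*
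$$
vw\,\psi(h)\le0.234\,(w-1)^2,\qquad(1-v)w\le0.8\,(w-1)^2 .
$$

*Proof sketch.* Under A3(a), use $\psi\le\gamma h^2$. Under A3(b), compare with $p=f$ in dimension five, where $w\psi$ is an explicit quartic in $w$ for $w\le1$. The full proof is in Appendix A. ∎

**Theorem 3 (Worst-class linear programming bound).** *Under A1, A2 and A3,*
$$
\frac{N_C}{\lambda(S)}\le\kappa-\frac{\xi(S)}{100}.\tag{6}
$$
*If $N_C/\lambda(S)=\kappa$, then the normalized configuration satisfies A1′, and $p=f$ at every inner product between distinct prototypes.*

*Proof.* Write $\xi=\xi(S)$ and $\eta=\xi/100$. Suppose that (6) fails. Since $p_0\ge1$, identity (1) gives
$$
\alpha_j>\big(p_0(1-\eta)-\beta\big)w_j\qquad\text{for every }j.\tag{7}
$$

*Step 1: A weighted average.* Let either $v_j=1$ for all $j$, or $v_j=\min\{1,w_j+\frac15\}$ for all $j$. Put $\omega_j=2v_j-1>0$. Because
$$
v_jv_k-\tfrac12(\omega_j+\omega_k)=(1-v_j)(1-v_k)\ge0,
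$$
Lemma 1(i) yields
$$
\operatorname{av}[\omega\alpha]=\frac1{C^2}\sum_{j,k}\frac{\omega_j+\omega_k}2\|s_j-s_k\|\le I(m,m)-\beta\operatorname{av}[v^2w^2].
$$
Combining this with (7),
$$
p_0(1-\eta)\operatorname{av}[\omega w]+\beta\operatorname{av}[v^2w^2-\omega w]<I(m,m).
$$
We have $v_j<1$ only when $w_j<1$, so $|v_jw_j-1|\ge|w_j-1|$. By (2),
$$
\operatorname{av}[v^2w^2-\omega w]=\operatorname{av}[(vw-1)^2]+\operatorname{av}[w-1]\ge2\xi-\xi\ge0.
$$
Thus, for both choices of $v$,
$$
(1-\eta)\operatorname{av}[\omega w]<I(m,m)/p_0.\tag{8}
$$

*Step 2: The spread is small.* Take $v\equiv1$. By (8), Lemma 1(iii) and Lemma 2,
$$
1-\eta<\big(1+\tfrac1{128}\big)(1-\xi)\le1+\tfrac1{128}-\xi .
$$
Hence $0.99\,\xi<1/128$, and so $\xi<0.0079$.

*Step 3: A small spread is impossible.* Take the damped weights, and put $y=\operatorname{av}[(1-v)w]$ and $z=\operatorname{av}[vw\psi(h)]$. Lemma 2 and (2) give
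$$
0\le y\le1.6\,\xi,\qquad0\le z\le0.468\,\xi.
$$
Here $\operatorname{av}[\omega w]=1-\xi-2y\le1$. By (8) and Lemma 1(ii),
$$
1-\xi-2y-\eta<(1-\xi-y+z)^2=1-2\xi-2y+2z+(\xi+y-z)^2 .
$$
Since $0\le\xi+y-z\le2.6\,\xi$, this implies $0.99\,\xi<0.936\,\xi+6.76\,\xi^2$. That is,
$$
0.054\,\xi<6.76\,\xi^2 .
$$
This is false for $0\le\xi<0.0079$, because $6.76\times0.0079<0.0535$. The contradiction proves (6).

*Step 4: Equality.* If $N_C/\lambda(S)=\kappa$, then (6) forces $\xi=0$, so $w\equiv1$ and $h\equiv0$. Lemma 1 with $v\equiv1$ gives
$$
\kappa=\min_j\alpha_j\le\operatorname{av}[\alpha]\le I(m,m)-\beta\le\kappa .
$$
Every use of $f\le p$ in Lemma 1(i) is therefore an equality. ∎

**Interpretation.** The number $\kappa$ is the usual linear programming bound on the mean distance of a spherical code. Theorem 3 shows that the same number controls the worst class of every Euclidean configuration, with no assumption on radii, outliers or separation.

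## 5 The Dimension Threshold for Equal Norms

Under A1′, Lemma 1(i)–(ii) with $p=f$ and $v\equiv1$ gives the classical estimate $\operatorname{av}[\alpha]\le a_d$. Hence, in every dimension,
$$
\Lambda_{\rm bal}(C,d)\ge N_C/a_d .\tag{9}
$$
We now ask whether this bound survives without A1′.

**Theorem 4 (Dimension threshold).**

*(i) Let $d\ge5$. There is $K_d>0$ such that every configuration satisfying A1 has*
$$
\frac{N_C}{\lambda(S)}\le a_d-K_d\,C^{-d/(d-1)}-\frac{\xi(S)}{100}.\tag{10}
$$
*As $C\to\infty$, both $\Lambda(C,d)$ and $\Lambda_{\rm bal}(C,d)$ equal*
$$
\frac{N_C}{a_d}+\Theta_d\big(C^{-d/(d-1)}\big).
$$

*(ii) Let $d\in\{2,3\}$. Then*
$$
\limsup_{C\to\infty}\Lambda(C,d)<\frac{\sqrt2}{a_d}\le\liminf_{C\to\infty}\Lambda_{\rm bal}(C,d).
$$

*(iii) An inequality $N_C/\lambda(S)\le a_d-c\,\xi(S)$, with $c>0$ independent of $C$ and $S$, holds in dimension $d$ if and only if $d\ge5$.*

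*Proof.* Part (i) follows by applying Theorem 3 to a truncated series for $f$, and comparing with spherical designs. The full proof is in Appendix B.

For (ii) and (iii), fix $0<\delta<1$. Let $\nu_\delta$ be the equal mixture of the uniform measures on two spheres about the origin, of radii $r_\pm=\sqrt{1\pm\delta}$. It has mean zero and second moment one. On the two spheres, the analogues of $w_j$ and $\alpha_j$ are
$$
w_\pm=\sqrt{1\pm\delta/2},\qquad\alpha_\pm=\tfrac12a_dr_\pm+\tfrac12\sqrt{r_+r_-}\;\mathbb E\sqrt{f(u)^2+\zeta^2},
$$
where $\zeta^2=(r_+-r_-)^2/(r_+r_-)=\delta^2+O(\delta^4)$. The radial spread is $\xi_\delta=\delta^2/32+O(\delta^4)$.

Put $b_d=\mathbb E[1/f(u)]\in(0,\infty]$. By monotone convergence,
$$
\zeta^{-2}\Big(\mathbb E\sqrt{f(u)^2+\zeta^2}-a_d\Big)\to\frac{b_d}2\qquad(\zeta\to0).
$$
Up to errors $O(\delta^3)$, we have
$$
r_\pm=1\pm\tfrac\delta2-\tfrac{\delta^2}8,\qquad\sqrt{r_+r_-}=1-\tfrac{\delta^2}4,\qquad w_\pm=1\pm\tfrac\delta4-\tfrac{\delta^2}{32}.
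$$
Direct integration gives $b_2=\infty$, $b_3=1$ and $b_4=8/(3\pi)$. For both signs, therefore,
$$
\lim_{\delta\to0}\frac{\alpha_\pm-a_dw_\pm}{\delta^2}=\frac{b_d}4-\frac{5a_d}{32}=
\begin{cases}+\infty,&d=2,\\ 1/24,&d=3,\\ 0,&d=4.\end{cases}\tag{11}
$$

Let $S_C$ consist of $C$ independent samples from $\nu_\delta$. Almost surely the samples are distinct and their empirical measures converge weakly to $\nu_\delta$. By equicontinuity, the mean and mean-square distance functions converge uniformly on the two spheres. Hence
$$
\frac{N_C}{\lambda(S_C)}\to\min_\pm\frac{\alpha_\pm}{w_\pm},\qquad\xi(S_C)\to\xi_\delta .
$$

For $d=2,3$ and small $\delta$, the first limit exceeds $a_d$ by (11). Together with (9), this proves (ii). For $d=4$, that limit is $a_4+o(\xi_\delta)$ as $\delta\to0$. So the inequality in (iii) fails for $d\le4$, while (10) supplies it for $d\ge5$. ∎

**Remark (An explicit example in $\mathbb R^3$).** Spread nine tenths of the prototypes uniformly on the unit sphere, and place the rest in a shrinking cluster at the origin. The squared defects tend to $190/169$ on the sphere and $10/9$ at the centre. Both are below the equal-norm bound $2/a_3^2=9/8$. By [10], the pooled ratio admits no such improvement.

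## 6 Quantitative Dichotomy and Exact Minimizers

### 6.1 The order of the defect

For $\theta\in[-1,0]$, let $D=f(\theta)$. The identity
$$
f(t)=D-\frac{t-\theta}D-\frac{2(t-\theta)^2}{D\,(f(t)+D)^2}\tag{12}
$$
and the bound $f\le2$ show that
$$
p_\theta(t)=D-\frac{t-\theta}D-q(t-\theta)^2,\qquad q=\frac2{D(2+D)^2},\tag{13}
$$
majorizes $f$, with equality exactly at $t=\theta$ and $t=-1$. Its coefficients $c_1=1/D-2q\theta$ and $c_2=q$ are positive. Since $D\ge\sqrt2$, we have $q<1/8$. For $d\ge3$ we also have $dp_0\ge3a_3=4$, so $\gamma=q/(dp_0)<1/32$. Thus $p_\theta$ satisfies A2 and A3(a).

**Theorem 5 (Quantitative dichotomy).** *Let $d\ge3$, $C\ge d+2$ and $\varepsilon=\frac1d-\frac1{C-1}$. Then*
$$
\frac\varepsilon{13}\le1-\frac1{\Lambda(C,d)}\le1-\frac1{\Lambda_{\rm bal}(C,d)}\le\frac{3\varepsilon}2 .
$$
*The harmonic code used in [2] satisfies the upper bound.*

*Proof.* Take $\theta=-1/(C-1)$, so that $N_C=\frac{C-1}CD=2/D$. The functional $L(g)=\mathbb Eg(u)-g(1)/C$ satisfies
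$$
L(1)=\frac{C-1}C,\qquad L(t-\theta)=0,\qquad L\big((t-\theta)^2\big)=\varepsilon .
$$
Therefore $\kappa=L(p_\theta)=N_C-q\varepsilon$. Theorem 3 gives
$$
1-\frac1{\lambda(S)}\ge\frac\varepsilon{(2+D)^2}\ge\frac\varepsilon{13},
$$
because $C\ge5$ implies $D\le\sqrt{5/2}$.

For the upper bound, put $n=\lfloor d/2\rfloor$ and
$$
s_j=n^{-1/2}\big(\cos(2\pi lj/C),\ \sin(2\pi lj/C)\big)_{l=1}^n,
$$
with a zero coordinate appended if $d$ is odd. These points satisfy A1′. Since $2n<C$, each row of their Gram matrix has mean $0$ and mean square $1/(2n)$.

Use $f\ge0$ in the denominator of (12), and repeat the calculation above with $2n$ in place of $d$. This gives $\alpha_j\ge N_C-2\varepsilon'/D^3$, where
$$
\varepsilon'=\frac1{2n}-\frac1{C-1}\le\frac{C-d}{(d-1)(C-1)}\le3\varepsilon.
$$
Hence $1-1/\lambda_j\le\varepsilon'/D^2\le3\varepsilon/2$. ∎

### 6.2 Exact minimizers

A *spherical $n$-design* is a finite subset of the sphere that averages every polynomial of degree at most $n$ exactly. A spherical code is *sharp* if it has $\ell$ inner products between distinct points and is a $(2\ell-1)$-design. Table 1 contains every sharp code with $d\ge5$ listed in [4, Table 1], other than simplices and cross-polytopes.

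| $d$ | $C$ | Inner products |
|---|---|---|
| 5 | 16 | $-3/5,\ 1/5$ |
| 6 | 27 | $-1/2,\ 1/4$ |
| 7 | 56 | $-1,\ \pm1/3$ |
| 8 | 240 ($E_8$) | $-1,\ \pm1/2,\ 0$ |
| 21 | 162 | $-2/7,\ 1/7$ |
| 22 | 100 | $-4/11,\ 1/11$ |
| 22 | 275 | $-1/4,\ 1/6$ |
| 22 | 891 | $-1/2,\ -1/8,\ 1/4$ |
| 23 | 552 | $-1,\ \pm1/5$ |
| 23 | 4600 | $-1,\ \pm1/3,\ 0$ |
| 24 | 196560 (Leech) | $-1,\ \pm1/2,\ \pm1/4,\ 0$ |
| $Q(Q^2-Q+1)$ | $(Q+1)(Q^3+1)$ | $-1/Q,\ 1/Q^2$ |

*Table 1: Sharp codes. In the last row, $Q\ge3$ is a prime power.*

**Theorem 6 (Exact worst-class optima).** *Let $X\subset S^{d-1}$ be a cross-polytope with $d\ge3$, or a code in Table 1, and let $C=|X|$. Every set $S$ of $C$ distinct points in $\mathbb R^d$ satisfies*
$$
\frac{N_C}{\lambda(S)}\le\frac{N_C}{\lambda(X)}-\frac{\xi(S)}{100}.
$$
*Thus $\Lambda(C,d)=\lambda(X)$, and every minimizer is similar to a balanced equal-norm code. Outside the last row of Table 1, every minimizer is similar to $X$.*

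*Proof.* For the cross-polytope, use (13) with $\theta=0$. For Table 1, use the Hermite interpolant of $f$ at the inner products of $X$. Appendix C proves that it satisfies A2 and A3(a).

In both cases, $p=f$ at the inner products of $X$, and $X$ is a design of strength at least $\deg p$. So each point of $X$ has $\alpha_j=p_0-p(1)/C=\kappa$, and Theorem 3 gives the inequality.

By the equality statement in Theorem 3, a normalized minimizer is a balanced spherical code whose inner products occur in $X$. Outside the last row, $X$ is the unique spherical code with its dimension, size and bound on the inner products [4, Appendix A]. ∎

## 7 Practical Corollaries

**Corollary 7 (Unavoidable score distortion).** *Assume A1 and $3\le d<C-1$. If $U\le K\sqrt{U_2}$ in a neighbourhood of every prototype, then*
$$
K\ge\Lambda(C,d)\ge1+\frac1{13}\Big(\frac1d-\frac1{C-1}\Big).
$$

*Proof.* The quotient $U(z)/\sqrt{U_2(z)}$ is the ratio of the root-mean-square to the mean rival distance at $z$. It tends to $\lambda_j$ as $z\to s_j$. Apply Theorem 5. ∎

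**Corollary 8 (Dimension for a target defect).** *Let $3\le d<C-1$ and $0<\eta<1$. For some configuration to have $\lambda(S)\le1/(1-\eta)$, it is necessary that $d\ge\big(13\eta+\frac1{C-1}\big)^{-1}$ and sufficient that $d\ge\big(\frac23\eta+\frac1{C-1}\big)^{-1}$.*

*Proof.* Rearrange the two bounds in Theorem 5. ∎

**Corollary 9 (Rigidity of unconstrained prototypes).** *Let $d\ge5$. Any configuration with $\lambda(S)\le\Lambda_{\rm bal}(C,d)$ has $\xi(S)=O_d(C^{-d/(d-1)})$.*

*Proof.* Combine (10) with the estimate for $\Lambda_{\rm bal}$ in Theorem 4(i). ∎

**Numerical illustrations.** Theorem 6 gives
$$
\Lambda(2d,d)=\frac{\sqrt{d(2d-1)}}{1+\sqrt2\,(d-1)}\quad(d\ge3),\qquad
\Lambda(240,8)=\frac{\sqrt{2\cdot239\cdot240}}{58+126\sqrt2+56\sqrt3}\approx1.01656 .
$$
In the CIFAR-100 setting of [2], where $C=80$ and $d=8$, Theorem 5 gives $\lambda(S)>1.0087$ for all prototypes, whether fixed or learned.

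## 8 Conclusion

For the worst-class simplex defect, the equal-norm hypothesis is asymptotically free from dimension five on, and near-optimal prototypes must satisfy it approximately. In dimensions two and three it has a cost that persists as the number of classes grows. For the parameters in Theorem 6, it follows exactly from optimality.

**Limitations and future work.** We do not decide whether $\Lambda(C,4)\to\sqrt2/a_4$. By (11), the second-order effect of splitting the sphere vanishes in that dimension, so a higher-order argument is needed. The limiting values for $d=2,3$ are also undetermined, and Theorem 6 does not cover the icosahedron or the 600-cell. Finally, the defect measures the local agreement of two scores, and we make no claim that reducing it improves detection accuracy.

## Appendix A. Full Proof of Lemma 2

The bound on $(1-v)w$ is trivial for $w\ge4/5$. For $w<4/5$,
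$$
0.8(1-w)^2-(0.8-w)w=0.2(3w-2)^2\ge0 .
$$
For the other bounds we use
$$
wh^2=(w-1)^2\,\frac{(w+1)^2}{w^3}.\tag{14}
$$

**Case A3(a).** Here $\gamma/(d+1)\le1/128$ directly. Since $v\le w+\frac15$ and $1/w\le\sqrt2$,
$$
v\,\frac{(w+1)^2}{w^3}\le\Big(1+\frac{\sqrt2}5\Big)(1+\sqrt2)^2<7.48 .
$$
Now use (14), $\psi\le h^2/32$ and $7.48/32<0.234$.

**Case A3(b).** Let $\mathbb E_5$ denote expectation in dimension five, where $u$ has density $\frac34(1-u^2)$. We have $c_k\mathbb Eu^k\le c_k^*\mathbb E_5u^k$ and $p_0\ge a_5$. Therefore
$$
\gamma\le\frac{\mathbb E_5[u/f(u)]}{2a_5}=\frac{4/35}{96/35}=\frac1{24},
$$
and $\gamma/(d+1)\le1/144$. For $w\ge1$, identity (14) gives $w\psi\le(w-1)^2/6$.

For $w\le1$, put $r=\sqrt{2w^2-1}\in[0,1]$, so that $\sqrt{1-h^2}=r/w^2$. The same termwise comparison in (3) gives
$$
w\psi(h)\le\frac{\mathbb E_5\sqrt{1+r^2-2ru}}{a_5}-w .
$$
Direct integration shows that the expectation equals $1+\frac25r^2-\frac1{35}r^4$. Hence
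$$
w\psi(h)\le\frac{5-12w+8w^2-w^4}{12}=(1-w)^2\,\frac{5-2w-w^2}{12}.
$$
On $[4/5,1]$ the last fraction is at most $0.23$. On $[1/\sqrt2,4/5]$,
$$
v\,(5-2w-w^2)=1+4.6w-2.2w^2-w^3 .
$$
The derivative $4.6-4.4w-3w^2$ is decreasing, and at $w=1/\sqrt2$ it equals $3.1-2.2\sqrt2<0$. So the maximum is attained at $w=1/\sqrt2$ and equals $2.05\sqrt2-0.1<2.8$. Since $2.8/12<0.234$, the proof is complete. ∎

## Appendix B. Full Proof of Theorem 4(i)

Implied constants in this appendix depend only on $d$.

**Step 1: The bound for all configurations.** With $y=(1+t)/2$, write
$$
f=2\sqrt{1-y}=2-\sum_{k\ge1}e_ky^k,\qquad0<e_k\asymp k^{-3/2},\qquad\sum_{k\ge1}e_k=2.
$$
Let $p=2-\sum_{k\le n}e_ky^k$, so that $p\ge f$. Each $y^k$ has nonnegative coefficients in $t$, so $0\le c_k\le c_k^*$ for $k\ge1$. Thus A2 and A3(b) hold.

Put $E_n=\sum_{k>n}e_k\asymp n^{-1/2}$. Then $p(1)=E_n$. The variable $(1+u)/2$ has the Beta distribution with both parameters equal to $(d-1)/2$, so
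$$
p_0-a_d\le E_n\,\mathbb E\Big[\Big(\frac{1+u}2\Big)^n\Big]=E_n\,O\big(n^{-(d-1)/2}\big).
$$
Choose $n\asymp C^{2/(d-1)}$ large enough that the expectation is at most $1/(2C)$. Then
$$
\kappa\le a_d-\frac{E_n}{2C}\le a_d-K_d\,C^{-d/(d-1)},
$$
and Theorem 3 gives (10).

**Step 2: A polynomial minorant.** We use a standard Jackson-type kernel. Put $x=\sqrt{(1-t)/2}\in[0,1]$, so that $f=2x$. For odd $n$, let $T_n$ be the Chebyshev polynomial and set
$$
J(x)=\Big(\frac{T_n(x)}x\Big)^{2d},\qquad g=2x\,\frac{\int_0^xJ}{\int_0^1J}.
$$
The function $g$ is an even polynomial in $x$, and is a polynomial of degree at most $dn$ in $t$.

We have $|T_n(x)|=|\sin(n\arcsin x)|$. So $J\le x^{-2d}$ on $(0,1]$, and $J\ge(2n/\pi)^{2d}$ on $[0,1/n]$. It follows that
$$
0\le f-g=2x\,\frac{\int_x^1J}{\int_0^1J}=O\big(x\min\{1,(nx)^{1-2d}\}\big).
$$
When $t=u$, the variable $x$ has density proportional to $x^{d-2}(1-x^2)^{(d-3)/2}$. Integrating gives $\mathbb Eg(u)\ge a_d-O(n^{-d})$.

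**Step 3: Matching equal-norm codes.** Bondarenko, Radchenko and Viazovska [13, Theorem 1] prove that there is $M_d$ such that, whenever $C>M_dk^{d-1}$, the sphere $S^{d-1}$ carries a $k$-design of $C$ distinct points. For large $C$, take such a design with $k=dn$ and $n\asymp C^{1/(d-1)}$ odd. It satisfies A1′, and every class has
$$
\alpha_j\ge\frac1C\sum_ig(\langle s_j,s_i\rangle)=\mathbb Eg(u)\ge a_d-O\big(C^{-d/(d-1)}\big).
$$
Together with (1) and Step 1, this gives
$$
a_d-O\big(C^{-d/(d-1)}\big)\le\frac{N_C}{\Lambda_{\rm bal}(C,d)}\le\frac{N_C}{\Lambda(C,d)}\le a_d-K_d\,C^{-d/(d-1)}.
$$
Taking reciprocals finishes the proof. ∎

## Appendix C. Certificates for Theorem 6

Let $X$ be a code in Table 1, with inner products $t_1,\dots,t_\ell$. Put
$$
F(t)=\prod_i(t-t_i)^2=\sum_nF_nt^n .
$$

**Step 1: The tail sums $R_n=\sum_{i\ge n}F_i$ are nonnegative.** Multiplication by $t+a$ with $a\ge0$ replaces $R_n$ by $R_{n-1}+aR_n$, so it preserves this property.

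Every code in the table except the Leech code has exactly one positive inner product $b$, and $b\le1/2$. The tail sums of $(t-b)^2$ are $1$, $1-2b$ and $(1-b)^2$, which settles these cases.

For the Leech code, $F$ is $t^2(t+1)^2$ times
$$
t^8-\tfrac58t^6+\tfrac{33}{256}t^4-\tfrac5{512}t^2+\tfrac1{4096}.
$$
This factor has nonnegative tail sums because $\frac58+\frac5{512}<1$.

**Step 2: Verification of A2.** Start from
$$
f(t)=\frac{\sqrt2}\pi\int_1^\infty\Big(1-\frac{z-1}{z-t}\Big)\frac{dz}{\sqrt{z-1}},
$$
and define
$$
p(t)=f(t)+\frac{\sqrt2}\pi\int_1^\infty\frac{F(t)}{F(z)}\,\frac{\sqrt{z-1}}{z-t}\,dz .
$$
Both integrals converge absolutely for $t\in[-1,1]$. We have $p\ge f$, with equality exactly at the $t_i$. Adding the integrands gives
$$
p(t)=\frac{\sqrt2}\pi\int_1^\infty\big(1-(z-1)H_z(t)\big)\frac{dz}{\sqrt{z-1}},\qquad H_z(t)=\frac{F(z)-F(t)}{F(z)(z-t)} .
$$
The integrand is a polynomial in $t$ of degree at most $2\ell-1$. Its coefficients are fixed linear combinations of $2\ell$ of its values, so we may integrate coefficientwise. Thus $p$ is a polynomial of degree at most $2\ell-1$.

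For $z\ge1$, summation by parts shows that the coefficient of $t^k$ in $F(z)H_z(t)$ is
$$
\sum_{n>k}F_nz^{n-1-k}=R_{k+1}+\sum_{n>k+1}R_n\big(z^{n-1-k}-z^{n-2-k}\big)\ge0 .
$$
Since $F(z)>0$, it follows that $c_k\ge0$ for all $k\ge1$.

**Step 3: Verification of A3(a).** Integration by parts against the density of $u$, which is proportional to $(1-u^2)^{(d-3)/2}$, gives
$$
\gamma=-\frac{\mathbb E[u\,p'(u)]}{2p_0}=-\frac{\mathbb E[(1-u^2)\,p''(u)]}{2(d-1)p_0}.
$$
The polynomial $(1-t^2)p''(t)$ has degree at most $2\ell-1$, so the design $X$ averages it exactly. At each interior node, $p-f$ has a minimum, and hence
$$
-p''(t_i)\le-f''(t_i)=(2-2t_i)^{-3/2}.
$$
The factor $1-t^2$ vanishes at $t=\pm1$. Fixing $x\in X$, we obtain
$$
\gamma\le\frac\Sigma{4(d-1)p_0},\qquad\Sigma=\frac1C\sum_{x'\in X\setminus\{x\}}\frac{1+\langle x,x'\rangle}{\|x-x'\|}.
$$
Since $p_0\ge a_5=48/35$, it suffices to show that $\Sigma\le6(d-1)/35$. The code is balanced, so $\Sigma\le1/\Delta$, where $\Delta$ is its minimum distance.

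- For $d\ge7$, all inner products are at most $1/2$. So $\Sigma\le1<36/35\le6(d-1)/35$.
- For $d=6$, we have $\Delta=\sqrt{3/2}$. So $\Sigma<0.82<30/35$.
- For $d=5$, balance forces ten inner products equal to $1/5$ and five equal to $-3/5$. So
$$
\Sigma=\frac1{16}\Big(\frac{12}{\sqrt{8/5}}+\frac2{\sqrt{16/5}}\Big)<0.67<\frac{24}{35}.
$$

Thus $\gamma\le1/32$ in every case. ∎
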